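# Predicting Nearly As Well As the Optimal Regressor with One-Sided Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential regression of arbitrary bounded data against Lipschitz functions whose second partial derivatives are bounded from above only. Up to a fixed quadratic, these are the DR-submodular functions. We determine the minimax regret up to constant factors in every dimension. Dimension three is critical, and there the regret over $n$ samples is $\Theta(\sqrt{n\log\log n})$. This rate lies strictly between the bounds $\sqrt n$ and $\sqrt n\log n$ given by single-scale packing and by the entropy integral. We attain it with a tree of hinge functions that takes polylogarithmic time per sample and needs neither the Lipschitz constant nor the curvature bound. The matching lower bound holds already for i.i.d. data. As a consequence, the empirical process of this class obeys the bounded law of the iterated logarithm under every distribution, although the compact law and the central limit theorem can both fail.

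## I. Introduction

We consider the prediction of a sequence $d[t]$ from regressor vectors $x[t]\in[0,1]^p$ without statistical assumptions. Vanli, Sayin and Kozat [1] proposed an incremental decision tree for this task and compared it with the best twice differentiable function. Their Theorem 2 defines the competing class by

$$\frac{\partial^2 f}{\partial x_i\partial x_j}\le D,\qquad i,j=1,\dots,p. \tag{1}$$

There are no absolute values in (1), although their Taylor argument uses the bound on both sides. We ask what regret is achievable against the one-sided class.

This class is of independent interest. For $D=0$, condition (1) defines the DR-submodular functions, a standard model of diminishing returns [2]. Their negatives are called directionally convex [3] or ultramodular [4]. A bound on the gradient must be added, since otherwise the regret is linear (Remark 2). Even with that bound, the functions may have arbitrarily sharp creases.

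The general theory of sequential regression is based on entropy. For entropy of order $\epsilon^{-r}$, Rakhlin and Sridharan [5] bound the regret by $n^{r/(r+2)}$ if $r<2$, by $n^{1-1/r}$ if $r>2$, and by $\sqrt n\log n$ if $r=2$. Gaillard and Gerchinovitz [6] gave an explicit chaining algorithm. Liautaud, Gaillard and Wintenberger developed adaptive versions on trees [7] and for Besov spaces [8]. Our functions have bounded gradients of bounded variation, so [8] gives exponents arbitrarily close to the correct one for $p\ge3$. None of these results determines the rate at $r=2$, which for our class occurs at $p=3$.

At this critical exponent the answer depends on finer geometry. The classical examples come from planar matching, where the extra factors are $(\log n)^{1/2}$ [9] and $(\log n)^{3/4}$ [10]. We are not aware of an earlier smoothness or shape constraint for which the factor is an iterated logarithm.

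Our contributions are *i)* an algorithm for $p=3$ with regret $O(\sqrt{n\log\log n})$ and polylogarithmic cost per sample, *ii)* a matching lower bound, and *iii)* the exact worst-case order of the associated empirical process. We also settle the other dimensions, where standard methods suffice.

Several ingredients are borrowed. Adding the predictions along a tree path follows [6], [7]. Our node learners use coin betting [11], which was combined with context trees in [12]. Hinge functions are due to Breiman [13]. Placing hard data on an antichain is familiar from isotonic regression [14]. The main new ingredient is Lemma 2, which is similar in spirit to Dorronsoro's multiscale estimate for affine approximation [15].

Section II defines the problem and Section III states the results. Section IV gives the algorithm and the proofs, and Section V closes with two questions.

## II. Problem Description

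At time $t$, the algorithm observes $x[t]\in[0,1]^p$, outputs $\hat d[t]$, and then observes $d[t]\in[-1,1]$. Its regret against a function $f$ is

$$\mathrm{Reg}_n(f)=\sum_{t=1}^n(d[t]-\hat d[t])^2-\sum_{t=1}^n(d[t]-f(x[t]))^2 .$$

For $L>0$ and $D\ge0$, let $\mathcal F_p(L,D)$ consist of the twice differentiable functions on $[0,1]^p$ with

$$|f|\le L,\qquad |\partial_i f|\le L,\qquad \partial_{ij}f\le D\qquad\text{for all } i,j.$$

The minimax regret $R_n(p)$ is the infimum over algorithms of the supremum of $\mathrm{Reg}_n(f)$ over all data and all $f\in\mathcal F_p(L,D)$.

We take $n\ge16$ to be known. Restarting at powers of two removes this assumption from the regret rates at the cost of a constant factor.

## III. Nonlinear Regression via Hinge Trees

The nodes of our tree at depth $j$ are the dyadic cubes $Q$ of side $h_Q=2^{-j}$, with boundaries assigned so that they partition $[0,1]^p$. The *local coordinate* $\xi_Q(x)\in[0,1]^p$ is obtained by subtracting the lower corner of $Q$ from $x$ and dividing by $h_Q$. We write $n_Q$ for the number of regressors that fall in $Q$.

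Let $p=3$, and stop the tree at depth $J=\lceil\log_2n\rceil$. Consider the nonzero functions

$$\pm\big(\max(0,\ell_1)-\max(\ell_2,\ell_3)\big) \tag{2}$$

on $[0,1]^3$, where each $\ell_i$ is affine with integer coefficients in $[-52J,52J]$. Dividing each by its supremum norm gives the dictionary $\mathcal V$. Its size is $N=O(J^{12})$, so

$$m:=\ln\big(N(J+1)^3\big)=O(\log\log n).$$

A *hierarchical model* is a function

$$\psi(x)=\sum_{Q\ni x}\ \sum_{v\in\mathcal V}w_{Q,v}\,v(\xi_Q(x)),\qquad w_{Q,v}\ge0 .$$

Its weight at node $Q$ is $w_Q=\sum_v w_{Q,v}$.

**Theorem 1.** *Let $p=3$. The algorithm of Section IV-C uses $O(\log^{13}n)$ operations per sample. For all data, every hierarchical model $\psi$ and every bounded $f$,*

$$\mathrm{Reg}_n(f)\le 21\sqrt m\sum_Q w_Q\sqrt{n_Q}+\sqrt n\Big(8+\frac1{J+1}\sum_Qw_Q^2\Big)+4n\|f-\psi\|_\infty. \tag{3}$$

A direct estimate of the first sum gives order $\sqrt n$ at each of the $J$ depths. We show that, for a suitable $\psi$, all depths together contribute only $O(\sqrt n)$. This gives our main result.

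**Theorem 2.** *There is an absolute constant $C$ such that, for all $L$ and $D$, all data and every $f\in\mathcal F_3(L,D)$, the same algorithm satisfies*

$$\mathrm{Reg}_n(f)\le C(L+D)\sqrt{n\log\log n}+C\big(1+(L+D)^2\big)\sqrt n .$$

The iterated logarithm enters through the size of the dictionary, but no algorithm can avoid it. Let $P_*$ be the law of $(y_1,y_2,\frac32-y_1-y_2)$ for $y$ uniform on $[\frac14,\frac34]^2$.

**Theorem 3.** *Let the $x[t]$ be i.i.d. with law $P_*$, and let the $d[t]$ be independent fair signs, independent of the regressors. There is an absolute $c>0$ such that, for all large $n$, every algorithm satisfies*

$$\mathbb E\sup_{f\in\mathcal F_3(L,0)}\mathrm{Reg}_n(f)\ge c\min(L,1)\sqrt{n\log\log n}.$$

The proofs also determine how fast the empirical measure $P_n$ of $n$ i.i.d. samples from $P$ converges over the class.

**Corollary 1.** *For fixed $L>0$ and $D\ge 0$,*

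$$\sup_P\ \mathbb E\sup_{f\in\mathcal F_3(L,D)}|P_nf-Pf|=\Theta\Big(\sqrt{\frac{\log\log n}{n}}\Big),$$

*and $P_*$ attains this order.*

The last theorem places dimension three among the others.

**Theorem 4.** *For fixed $p$ and $L,D>0$, the minimax regret has the following order.*

| $p$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $R_n(p)$ | $n^{1/5}$ | $n^{1/3}$ | $\sqrt{n\log\log n}$ | $n^{1-1/(p-1)}$ |

For comparison, suppose the Hessian is bounded on both sides, or from above in the semidefinite order. The entropy is then $O(\epsilon^{-p/2})$ [16], and the regret at $p=3$ is $O(n^{3/7})$ [6]. Dropping the lower bounds on the Hessian entries thus leaves the rate unchanged exactly when $p\le2$.

## IV. Construction of the Algorithm and Proofs of the Theorems

### A. Notation

Vectors are ordered coordinatewise, and $\mathbf 1=(1,\dots,1)^T$. A node $Q$ has center $c_Q$ and parent $\hat Q$. Constants $c,C$ may change from line to line and, until Section IV-F, depend only on $p$.

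Let $\mathcal U$ be the set of $C^1$ functions $F$ on the cube such that $|F|\le1$, $|\partial_iF|\le\frac1{2p}$, and $\nabla F(x)\le\nabla F(y)$ whenever $x\le y$. Every $f\in\mathcal F_p(L,D)$ can be written as

$$f=\Lambda(F_1-F_2),\qquad F_1,F_2\in\mathcal U,\qquad \Lambda=2p(L+pD), \tag{4}$$

by taking $\Lambda F_1(x)=\frac D2(\mathbf 1^Tx)^2$.

We extend $F\in\mathcal U$ to $\mathbb R^p$ by $F(x)=F(\pi x)+\frac1{2p}\|x-\pi x\|_1$, where $\pi$ is the projection onto the cube. Define

$$G_i(x)=\begin{cases}-1/(2p),&x_i<0,\\ (\partial_iF)(\pi x),&0\le x_i\le1,\\ 1/(2p),&x_i>1.\end{cases}$$

The map $G$ is order preserving on $\mathbb R^p$. Along any line parallel to the $i$th axis, $F$ is an integral of $G_i$.

The tangent plane at $z$ is $T_z(y)=F(z)+G(z)^T(y-z)$. For $a\le b$, put

$$\nu_{x,h}[a,b]=\mathbf 1^T\big(G(x+bh\mathbf 1)-G(x+ah\mathbf 1)\big)\in[0,1].$$

This quantity is additive over adjacent intervals. Integrating $G$ from $z$ to $y$, one coordinate at a time, gives two facts. First,

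$$T_z(y)\le F(y)\qquad\text{if } y\le z\text{ or }y\ge z. \tag{5}$$

Second, if $y,z\in x+h[a,b]^p$, then

$$\|G(y)-G(z)\|_1\le\nu_{x,h}[a,b],\qquad |F(y)-T_z(y)|\le(b-a)h\,\nu_{x,h}[a,b]. \tag{6}$$

Finally, let $\omega_Q=\sup_{x\in Q}\nu_{x,h_Q}[-9,9]$. Then $\omega_Q\le\omega_{\hat Q}\le1$, and monotonicity of $G$ gives

$$\nu_{x,h_Q}[-9,9]\le\omega_Q\le\nu_{x,h_Q}[-10,10]\qquad\text{for every }x\in Q. \tag{7}$$

### B. Outline of the Algorithm

Each node learns a correction to the sum of its ancestors' predictions. With affine corrections, a single flat crease would have to be learned again at every depth. We therefore approximate $F$ on each node by the maximum of two tangent planes. This represents a flat crease exactly, so the descendants have nothing left to correct. The difference between two such approximations has the shape (2).

Every node keeps one betting account for each dictionary element. An account starts with a small endowment and grows when its element correlates with the residuals. Nodes are created when they are first visited.

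### C. Proof of Theorem 1 and Construction of the Algorithm

Set $\mu=1/(N(J+1)\sqrt n)$. Each node divides its own visits into epochs of lengths $1,2,4,\dots$. On the first visit of an epoch of length $K$, it sets $\eta_Q=\sqrt{m/K}$ and $W_{Q,v}=\mu K$ for all $v\in\mathcal V$. At time $t$, the algorithm takes three steps.

1. Compute $\tilde d[t]=\sum_{Q\ni x[t]}\sum_v W_{Q,v}\tanh(\eta_Q)\,v(\xi_Q(x[t]))$.
2. Output the point $\hat d[t]$ of $[-1,1]$ nearest to $\tilde d[t]$. After observing $d[t]$, set $g[t]=(d[t]-\hat d[t])/2$.
3. For all $Q\ni x[t]$ and all $v$, multiply $W_{Q,v}$ by $1+g[t]\tanh(\eta_Q)\,v(\xi_Q(x[t]))$.

This costs $O(NJ)=O(\log^{13}n)$ operations.

Clipping ensures $g[t](\tilde d[t]-\hat d[t])\le0$. Convexity of the square loss therefore gives

$$\mathrm{Reg}_n(f)\le4\sum_t g[t]\big(f(x[t])-\tilde d[t]\big). \tag{8}$$

We bound the right side using only $|g[t]|\le1$.

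Fix a node $Q$, an element $v$ and an epoch of length $K$, possibly unfinished. Write $w=w_{Q,v}$ and $\eta=\eta_Q$. Let $S$ be the sum of $g[t]v(\xi_Q(x[t]))$ over the epoch. For $|a|\le1$, convexity of the exponential gives

$$1+a\tanh\eta\ge \frac{e^{\eta a}}{\cosh\eta}\ge e^{\eta a-\eta^2/2}.$$

Put $\zeta=\eta S-3m/2$. The final wealth of the account satisfies

$$W\ge\mu Ke^{\eta S-m/2}=\mu Ke^me^\zeta\ge\mu Ke^m\zeta_+^2 .$$

The account contributes exactly $wS-(W-\mu K)$ to $\sum_tg[t](\psi(x[t])-\tilde d[t])$. This is at most

$$\mu K+\tfrac32w\sqrt{mK}+\frac{w\zeta}{\eta}-\mu Ke^m\zeta_+^2\ \le\ \mu K+\tfrac32w\sqrt{mK}+\frac{w^2}{4m\mu e^m}.$$

Node $Q$ starts at most $J+1$ epochs, and their lengths satisfy $\sum K\le2n_Q$ and $\sum\sqrt K\le\frac72\sqrt{n_Q}$. Also $\sum_Qn_Q=(J+1)n$ and $\mu e^m=(J+1)^2/\sqrt n$. Summing over all accounts gives

$$\sum_tg[t]\big(\psi(x[t])-\tilde d[t]\big)\le2\sqrt n+\tfrac{21}4\sqrt m\sum_Qw_Q\sqrt{n_Q}+\frac{\sqrt n}{4m(J+1)}\sum_Qw_Q^2 .$$

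Replacing $\psi$ by $f$ adds at most $n\|f-\psi\|_\infty$. Since $m\ge1$, the right side of (8) is at most the right side of (3). $\square$

**Remark 1.** The square loss was used only in (8). Theorems 1 and 2 therefore extend, up to constants, to arbitrary convex $1$-Lipschitz losses on $\mathbb R$. One outputs $\tilde d[t]$ and takes $-g[t]$ to be a subgradient there.

### D. Proof of Theorem 2

Fix $F\in\mathcal U$. The next two lemmas hold for every $p$ on the infinite tree. Define

$$T_Q^\pm=T_{c_Q\pm4h_Q\mathbf 1},\qquad r_Q=\max(T_Q^-,T_Q^+),\qquad \alpha_Q=\frac1{h_Q}\sup_Q|r_Q-r_{\hat Q}|,$$

with $\alpha_Q=0$ at the root. The first lemma shows that a correction is large only if the gradient varies in two separated places along the diagonal.

**Lemma 1.** *Let $x\in Q$, $h=h_Q$ and $\nu=\nu_{x,h}$. On $Q$, the planes $T_Q^\pm$ lie between $F-10h\omega_Q$ and $F$. If $Q$ is not the root, the same holds for $T_{\hat Q}^\pm$, and*

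$$\alpha_Q\le16\min\Big\{\max\big(\nu[3,9],\nu[-9,-3]\big),\ \nu[-9,1],\ \nu[-1,9]\Big\}. \tag{9}$$

*Proof.* We have $Q\subset x+h[-1,1]^p$. The upper tangent points of $Q$ and $\hat Q$ lie in $x+h[3,9]^p$, and the lower ones lie in $x+h[-9,-3]^p$.

By (5), all these planes are at most $F$ on $Q$. By (6), the planes at the lower points are at least $F-10h\nu[-9,1]$ on $Q$. Likewise, the planes at the upper points are at least $F-10h\nu[-1,9]$. This proves the claims about the planes. It also proves the last two bounds in (9), because both $r_Q$ and $r_{\hat Q}$ lie between $F$ and each of these lower estimates.

For the remaining bound, let $z,z'$ be the two upper points and let $y\in Q$. Then

$$T_z(y)-T_{z'}(y)=T_z(z')-F(z')+(G(z)-G(z'))^T(y-z').$$

By (6), its absolute value is at most $(6+10)h\nu[3,9]$. The lower points are treated in the same way. Finally, use $|\max(a,b)-\max(a',b')|\le\max(|a-a'|,|b-b'|)$. $\square$

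**Lemma 2.** *With the convention $0/0=0$,*

$$\sum_{Q\ni x}\frac{\alpha_Q}{\sqrt{\omega_Q}}\le64\qquad\text{for every }x, \tag{10}$$

$$\sum_Qh_Q^{p-1}\alpha_Q\sqrt{\omega_Q}\le C, \tag{11}$$

$$\sum_{Q\text{ at depth }j}h_Q^{p-1}\omega_Q\le C\qquad\text{for every }j. \tag{12}$$

*The sums in (10) and (11) run over all depths.*

*Proof of (10).* Put $a_j=\nu_{x,2^{-j}}[-9,9]$, which is nonincreasing in $j$. Let $Q\ni x$ have depth $j$. Since $9/4\le3$, inequality (9) gives

$$\alpha_Q\le16\big(\nu[-9,9]-\nu[-3,3]\big)\le16(a_j-a_{j+2}).$$

Since $\omega_Q\ge a_j$, it follows that $\alpha_Q/\sqrt{\omega_Q}\le32(\sqrt{a_j}-\sqrt{a_{j+2}})$. The sum over $j$ telescopes.

*Proof of (12).* Write $x=(0,y)+s\mathbf 1$. This change of variables has Jacobian one, and $y\in[-1,1]^{p-1}$ when $x$ is in the cube. For fixed $y$, let

$$u(s)=\mathbf 1^TG((0,y)+s\mathbf 1).$$

This function is nondecreasing with values in $[-\frac12,\frac12]$, and $\nu_{x,h}[a,b]=u(s+bh)-u(s+ah)$. Hence $\int\nu_{x,h}[-10,10]\,ds\le20h$. By (7), the sum in (12) is at most $h^{-1}\int_{[0,1]^p}\nu_{x,h}[-10,10]\,dx\le20\cdot2^{p-1}$.

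*Proof of (11).* Let $x\in Q$ and $\Omega=\nu[-10,10]$. We may assume $\Omega>0$. If $\nu[3,9]\ge\nu[-9,-3]$, then (9) gives $\alpha_Q\le16\min(\nu[3,9],\nu[-9,1])$. Splitting $\Omega$ at the point $2$ yields

$$\Omega\alpha_Q\le16\big(\nu[-10,2]\,\nu[3,9]+\nu[-9,1]\,\nu[2,10]\big).$$

In the opposite case the reflected inequality holds. In both cases, each of the two products has the form $\nu[a,b]\,\nu[b+1,b']$, with all endpoints in $[-10,10]$.

Work on the diagonal line through $x$. For $\inf u<\lambda<\sup u$, let $q(\lambda)=\inf\{s':u(s')\ge\lambda\}$. A product of the above form is the area of the set of pairs $(\lambda,\lambda')$ with

$$u(s+ah)<\lambda<u(s+bh),\qquad u(s+(b+1)h)<\lambda'<u(s+b'h).$$

Every such pair satisfies $0<\lambda'-\lambda\le\Omega$ and

$$h\le q(\lambda')-q(\lambda)\le20h,\qquad |s-q(\lambda)|\le10h. \tag{13}$$

Therefore

$$\alpha_Q\sqrt{\omega_Q}\le\frac{\Omega\alpha_Q}{\sqrt\Omega}\le32\iint_{\lambda<\lambda'}\frac{1\{(13)\text{ holds}\}}{\sqrt{\lambda'-\lambda}}\,d\lambda\,d\lambda' .$$

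Integrate this against $ds/h$ and sum over $h=2^{-j}$. A fixed pair $(\lambda,\lambda')$ satisfies the first condition in (13) for at most five values of $h$. For each of them, the integral in $s$ is $20$. Each diagonal line thus contributes at most

$$3200\iint_{-1/2<\lambda<\lambda'<1/2}(\lambda'-\lambda)^{-1/2}\,d\lambda\,d\lambda'=3200\cdot\tfrac43 .$$

Integration over $y$ gives (11). $\square$

Now let $p=3$, so that $h_Q^{p-1}=h_Q^2$. By Cauchy–Schwarz, (10) and (11), every sequence of regressors satisfies

$$\sum_Qh_Q\alpha_Q\sqrt{n_Q}\le\Big(\sum_Qh_Q^2\alpha_Q\sqrt{\omega_Q}\Big)^{1/2}\Big(\sum_{t=1}^n\sum_{Q\ni x[t]}\frac{\alpha_Q}{\sqrt{\omega_Q}}\Big)^{1/2}\le C\sqrt n. \tag{14}$$

It remains to express the corrections in the finite dictionary. We round the planes themselves, so that the corrections still telescope.

*Choice of precision.* Set $\sigma_Q=1$ at the root. At other nodes, set $\sigma_Q=\sigma_{\hat Q}/2$ if $\omega_Q\le\sigma_{\hat Q}/2$, and $\sigma_Q=\sigma_{\hat Q}$ otherwise. By induction,

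$$\omega_Q\le\sigma_Q\le\max(2\omega_Q,\sigma_{\hat Q}/2).$$

Let $E_j$ be the sum of $h_Q^2\sigma_Q^2$ over depth $j$. Each node has eight children of half its side, so (12) and $\omega_Q\le1$ give

$$E_j\le C+8\cdot\tfrac14\cdot\tfrac14E_{j-1}=C+\tfrac12E_{j-1}.$$

Since $E_0=1$, the sequence $E_j$ is bounded by an absolute constant.

*Rounding.* Put $\delta_Q=h_Q\sigma_Q/J$. Write $T_Q^\pm$ in the local coordinate of $Q$, and round all four coefficients to the nearest multiples of $\delta_Q$. Each plane moves by at most $2\delta_Q$ on $Q$. Let $\tilde r_Q$ be the maximum of the two rounded planes.

We have $\delta_{\hat Q}\in\{2\delta_Q,4\delta_Q\}$, and $\xi_{\hat Q}=(\xi_Q+e)/2$ for some $e\in\{0,1\}^3$. Hence the parent's rounded planes also have coefficients in $\delta_Q\mathbb Z$ when written in the coordinate of $Q$.

By Lemma 1, any two of the four rounded planes differ on $Q$ by at most

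$$10h_Q\omega_Q+16\delta_Q\le26J\delta_Q .$$

The coefficients of such a difference are therefore at most $52J\delta_Q$ in absolute value. Subtract one of the planes of $Q$ from all four. This shows that $(\tilde r_Q-\tilde r_{\hat Q})/\delta_Q$ is zero or has the form (2). Thus, on $Q$,

$$\tilde r_Q-\tilde r_{\hat Q}=w_Q\,v_Q\circ\xi_Q,\qquad v_Q\in\mathcal V,\qquad 0\le w_Q\le h_Q\alpha_Q+10\delta_Q\le26h_Q\sigma_Q .$$

At the root, the rounded planes are bounded by $13=13J\delta_Q$. So $\tilde r_Q$ itself is a multiple of a dictionary element, with weight at most $13$.

*Conclusion.* Let $\psi$ be the resulting hierarchical model. It equals $\tilde r_Q$ on each node of depth $J$, so $\|F-\psi\|_\infty\le12/n$. The bound on $E_j$ gives $\sum_Qw_Q^2\le C(J+1)$. By (14) and Cauchy–Schwarz at each depth,

$$\sum_Qw_Q\sqrt{n_Q}\le C\sqrt n+\frac{10}J\sum_{j=1}^J\sqrt{E_jn}\le C\sqrt n .$$

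Apply this construction to $F_1$ and $F_2$ in (4). Since $\mathcal V=-\mathcal V$, the function $\Lambda(\psi_1-\psi_2)$ is a hierarchical model. Substituting it in (3) proves the theorem. $\square$

### E. Proofs of Theorem 3 and Corollary 1

We first show that one crease can carry disjoint bumps of unrelated sizes. For $p\ge2$, write $y=(x_1,\dots,x_{p-1})$ and $\tau=\mathbf 1^Tx-p/2$. Let $Y\subset\mathbb R^{p-1}$ be the cube of side $1/(p-1)$ centered at $(\frac12,\dots,\frac12)$. Each $y\in Y$ determines a point of $[0,1]^p$ with $\tau=0$. Put

$$\beta(z)=\tfrac18-\tfrac12\|z\|_2^2,\qquad \phi=\beta_+^3 .$$

The function $\phi$ vanishes outside the open ball of radius $\frac12$.

**Lemma 3.** *Let $\mathcal S$ be a finite family of disjoint subcubes $S$ of $Y$, with centers $y_S$ and sides $h_S$. There is a $C^2$ function $F_{\mathcal S}$ on $[0,1]^p$ with $|F_{\mathcal S}|\le p$, $|\partial_iF_{\mathcal S}|\le2$ and $\partial_{ij}F_{\mathcal S}\ge0$, such that*

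$$F_{\mathcal S}(x)=\sum_{S\in\mathcal S}h_S\,\phi\Big(\frac{y-y_S}{h_S}\Big)\qquad\text{when }\tau=0 .$$

*Proof.* Choose $\gamma>0$ with $\gamma\le h_S/10$ for all $S$, and let $\rho(\tau)=\sqrt{\tau^2+\gamma^2}-\gamma$. Define

$$F_{\mathcal S}(x)=\rho(\tau)+\sum_Sh_S(u_S)_+^3,\qquad u_S=\beta\Big(\frac{y-y_S}{h_S}\Big)-\frac{\rho(\tau)}{h_S}.$$

This function is $C^2$, is bounded by $p$, and has the required values at $\tau=0$. At each point at most one $u_S$ is positive. If none is, then $\partial_iF_{\mathcal S}=\rho'$ and $\partial_{ij}F_{\mathcal S}=\rho''>0$.

Otherwise let $u=u_S\in(0,\frac18]$ and $h=h_S$. Write $\beta_i$ and $\beta_{ij}$ for the derivatives of $\beta$, taken to be zero if an index equals $p$. Then $|\beta_i|\le\frac12$ and $\beta_{ij}\ge-1$. With $q_i=\beta_i-\rho'$, we have $|\partial_iF_{\mathcal S}|=|\rho'+3u^2q_i|\le2$ and

$$\partial_{ij}F_{\mathcal S}=(1-3u^2)\rho''+\frac{6uq_iq_j+3u^2\beta_{ij}}h .$$

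If $|\rho'|\ge\frac34$, all the $q_i$ have the same sign and $|q_i|\ge\frac14$. The numerator is then at least $3u(\frac18-u)\ge0$.

If $|\rho'|<\frac34$, then $|q_i|\le\frac54$ and the numerator exceeds $-2$. In this case $\rho''=(1-\rho'^2)^{3/2}/\gamma\ge1/(4\gamma)$. The first term is therefore at least $\frac{61}{64}\cdot\frac{10}{4h}>\frac2h$. $\square$

We now let each location choose the most favorable of about $\log n$ bump sizes. This choice produces the iterated logarithm.

*Proof of Theorem 3.* Let $p=3$ and $e_t=-d[t]$. Subdivide $Y$ dyadically. A square at depth $k$ has side $2^{-k-1}$ and probability $4^{-k}$. We use the depths

$$\tfrac14\log_2n\le k\le\tfrac13\log_2n .$$

Let $K$ be their number, and let $b=\lfloor\log_{11}K\rfloor=\Theta(\log\log n)$.

Call the regressors *regular* if, for each such $k$, every square at depth $k+2$ contains at least $M_k=n4^{-k}/32$ of the points $y[t]$. There are $O(n^{2/3})$ such squares, each with expected count $2M_k\ge n^{1/3}/16$. By the Chernoff bound, the regressors are regular with probability tending to one. Fix regular regressors, and take $n$ so large that $b\ge1$ and $M_k\ge2b$.

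Set $a=16^{-3}$. Mark a square $S$ at one of the chosen depths $k$ if

$$Z_S:=\sum_te_t\,\phi\Big(\frac{y[t]-y_S}{h_S}\Big)\ \ge\ \theta_k:=\frac a4\sqrt{bM_k}.$$

We claim that each $y\in Y$ lies in a marked square with probability at least $1/6$.

Let $S_k$ be the square at depth $k$ containing $y$. Split $Z_{S_k}=Z_k'+Z_k''$, where $Z_k'$ collects the points of $S_k\setminus S_{k+1}$ and $Z_k''$ collects those of $S_{k+1}$. The variables $Z_k'$ are independent.

On the four central grandchildren of $S_k$, the bump is at least $a$. Three of these lie outside $S_{k+1}$, so $Z_k'$ has at least $M_k$ coefficients of size at least $a$. Divide these terms into $b$ blocks, each of size at least $M_k/(2b)$.

A weighted sum $X$ of fair signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Symmetry and the Paley–Zygmund inequality give

$$\Pr\Big(X\ge\tfrac12\sqrt{\mathbb EX^2}\Big)\ge\tfrac3{32}>\tfrac1{11}.$$

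Apply this to each block. Independently, the remaining terms of $Z'_k$ have a nonnegative sum with probability at least $\frac12$. Hence

$$\Pr(Z_k'\ge\theta_k)\ge\tfrac12\,11^{-b}\ge\frac1{2K}.$$

By independence, some $k$ has $Z_k'\ge\theta_k$ with probability at least $1-e^{-1/2}>\frac13$. The event that $k$ is the smallest such depth depends only on the signs outside $S_{k+1}$. Given that event, $Z_k''\ge0$ with probability at least $\frac12$, and then $S_k$ is marked. This proves the claim.

Let $\mathcal S$ be the family of maximal marked squares, and let $k(S)$ denote depth. These squares are disjoint, and the claim gives $\mathbb E\sum_{S\in\mathcal S}4^{-k(S)}\ge\frac16$. Therefore

$$\mathbb E\sum_te_tF_{\mathcal S}(x[t])=\mathbb E\sum_{S\in\mathcal S}h_SZ_S\ge c\sqrt{bn}\ \mathbb E\sum_{S\in\mathcal S}4^{-k(S)}\ge \frac c6\sqrt{bn}. \tag{15}$$

For irregular regressors take $\mathcal S=\emptyset$. Then (15) holds unconditionally with a smaller constant.

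Put $\kappa=\min(L,1)/3$ and $f=-\kappa F_{\mathcal S}$, which belongs to $\mathcal F_3(L,0)$. Every algorithm has expected loss at least $n$. Since $0\le F_{\mathcal S}(x[t])\le n^{-1/4}$,

$$\mathbb E\,\mathrm{Reg}_n(f)\ge2\kappa\,\mathbb E\sum_te_tF_{\mathcal S}(x[t])-\kappa^2\sqrt n\ge c\kappa\sqrt{n\log\log n}$$

for large $n$. $\square$

*Proof of Corollary 1.* Run steps 1 and 3 of the algorithm with independent fair signs $g[t]=e_t$. The proof of Theorem 2 bounds the right side of (8) for both $f$ and $-f$, and $\mathbb E\sum_te_t\tilde d[t]=0$. Hence, for every $P$,

$$A_n:=\mathbb E\sup_f\Big|\sum_te_tf(x[t])\Big|=O\big(\sqrt{n\log\log n}\big).$$

For $P=P_*$, inequality (15) gives the matching lower bound. The corollary follows from the standard symmetrization inequalities

$$\tfrac12\big(A_n-L\sqrt n\big)\le n\,\mathbb E\sup_f|P_nf-Pf|\le2A_n.\qquad\square$$

**Remark 2.** The gradient bound cannot be dropped. Let the $d[t]$ be independent fair bits. Set $a_t=2^{-t}+\sum_{s<t}d[s]2^{-s}$ and $x_1[t]=e^{-Ra_t}$, where $R>0$. The function $f(x)=1-\exp(-e^{Ra_{n+1}}x_1)$ takes values in $[0,1]$ and satisfies (1) with $D=0$.

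The difference $a_{n+1}-a_t$ has magnitude at least $2^{-n-1}$, and it is positive exactly when $d[t]=1$. So the loss of $f$ tends to zero as $R\to\infty$, while every algorithm has expected loss at least $n/4$. Condition (1) alone therefore permits no uniform $o(n)$ guarantee.

**Remark 3.** Let $S_n$ be a sum of bounded, centered, i.i.d. vectors in a separable Banach space. By a theorem of Kuelbs [17], $S_n/\sqrt{n\log\log n}$ is almost surely bounded if and only if it is bounded in probability. It is almost surely relatively compact if and only if it tends to zero in probability.

This applies to $S_n=n(P_n-P)$ in $\ell^\infty(\mathcal F_3(L,D))$, because the evaluation map is Lipschitz in $x$ and so has separable range. Also, $\|S_n\|$ has variance $O(n)$ by bounded differences. Corollary 1 thus gives the bounded law of the iterated logarithm for every $P$. Under $P_*$, the compact law fails and $\|S_n\|/\sqrt n\to\infty$ in probability, so the class is not Donsker.

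### F. Proof of Theorem 4

The case $p=3$ follows from Theorems 2 and 3. Constants may now depend on $L$ and $D$.

*Lower bounds.* Spread the regressors as evenly as possible over $k\le n$ sites, and let the $d[t]$ be fair signs. Suppose the class realizes every pattern in $\{0,-a\}^k$ on these sites. Choosing $-a$ at the sites whose labels have a negative sum gives expected regret at least $ca\sqrt{nk}-na^2$.

For $p\le2$, disjoint smooth bumps allow $a=c'k^{-2/p}$ for any small enough $c'>0$, and we take $k$ of order $n^{p/(p+4)}$. For $p\ge4$, Lemma 3 with equal cubes allows $k=n$ and $a=c'n^{-1/(p-1)}$. Both choices give the stated orders.

*Upper bound for $p\ge4$.* Stop the tree at depth $J'=\lceil(\log_2n)/(p-1)\rceil$. Give each node a vector $\theta_Q\in\mathbb R^{p+1}$, initially zero. Use

$$\tilde d[t]=\sum_{Q\ni x[t]}\theta_Q^T\big(1,\xi_Q(x[t])\big),$$

and define $\hat d[t]$ and $g[t]$ as before. At the visited node of depth $j$, add $\eta_jg[t](1,\xi_Q(x[t]))$ to $\theta_Q$, where $\eta_j=2^{j(p-3)/2}/\sqrt n$.

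For $F\in\mathcal U$, let $\theta_Q^*$ be the local coefficient vector of $T_Q^--T_{\hat Q}^-$, or of $T_Q^-$ at the root. By Lemma 1, $\|\theta_Q^*\|\le Ch_Q\omega_Q$ away from the root, and these corrections sum to $F$ within $10\cdot2^{-J'}$. By (12), the sum of $\|\theta_Q^*\|^2$ over depth $j$ is at most $C2^{j(p-3)}$. By (4), the last two bounds also hold for $f$, up to constants.

Telescoping $\|\theta_Q-\theta_Q^*\|^2$ shows that node $Q$ contributes at most $\|\theta_Q^*\|^2/(2\eta_j)+(p+1)\eta_jn_Q/2$ to the sum in (8). Therefore

$$\mathrm{Reg}_n(f)\le C\sqrt n\sum_{j\le J'}2^{j(p-3)/2}+Cn2^{-J'}\le Cn^{1-1/(p-1)}.$$

This algorithm takes $O(\log n)$ time per sample.

*Upper bound for $p\le2$.* For $F\in\mathcal U$, the set $\mathcal T(\epsilon)=\{Q:h_Q\omega_Q>\epsilon\}$ is closed under taking parents. We claim that $|\mathcal T(\epsilon)|\le C\epsilon^{-p/2}$.

For $p=1$, inequality (12) allows at most $\min(2^j,C2^{-j}/\epsilon)$ such nodes at depth $j$. Summing over $j$ proves the claim.

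For $p=2$, inequality (7) gives

$$|\mathcal T(\epsilon)|\le\int_{[0,1]^2}\sum_{h=2^{-j}}h^{-2}\,1\{h\nu_{x,h}[-10,10]>\epsilon\}\,dx .$$

On a diagonal line, take $u$ as in Lemma 2 and let $u(I)$ be its increment over $I$. Call a dyadic interval $I$ *heavy* if $|I|u(I)>\epsilon$. When the indicator equals one, $[s-10h,s+10h]$ meets a heavy interval of length $32h$. The line therefore contributes at most $C\sum_{I\text{ heavy}}|I|^{-1}$.

Heavy intervals have length greater than $\epsilon$, so each contains a minimal one. The minimal ones have disjoint interiors. Hence

$$\sum_{I\text{ heavy}}\frac1{|I|}\le2\sum_{I\text{ minimal}}\frac1{|I|}\le2\sum_{I\text{ minimal}}\frac{u(I)}\epsilon\le\frac2\epsilon,$$

which proves the claim.

For $\epsilon<1$, encode the tree formed by the root and all children of nodes in $\mathcal T(\epsilon)$. At each node, also encode the local coefficients of $T_Q^-$, rounded to multiples of $\epsilon$. By Lemma 1, the leaves determine $F$ within $C\epsilon$.

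The root costs $C\log(2/\epsilon)$ bits. Again by Lemma 1, any other node costs at most $C(1+\log(h_{\hat Q}\omega_{\hat Q}/\epsilon))$ bits given its parent, using a self-delimiting code for integers. The total is at most

$$C\log(2/\epsilon)+C\sum_{k\ge0}|\mathcal T(2^k\epsilon)|\le C\epsilon^{-p/2}.$$

By (4), the supremum-norm entropy $H(\epsilon)$ of $\mathcal F_p(L,D)$ is $O(\epsilon^{-p/2})$.

For functions and labels bounded by $B$, and any $\gamma\in(B/n,B)$, Theorem 2 of [6] gives an algorithm with regret at most

$$B^2\big(5+50H(\gamma)\big)+120B\sqrt n\int_0^{\gamma/2}\sqrt{H(\epsilon)}\,d\epsilon .$$

Taking $B=\max(1,L)$ and $\gamma=Bn^{-2/(p+4)}$ yields $O(n^{p/(p+4)})$. $\square$

## V. Concluding Remarks

We determined the minimax regret against the one-sided class of [1], with a gradient bound, in every dimension. In dimension three, the corrections along a crease are summable over all depths of the tree. The remaining cost comes from choosing one of about $\log n$ scales at each location, which gives the rate $\sqrt{n\log\log n}$.

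Our results are theoretical, and the dictionary is too large for practical use as stated. We leave two questions open. Can the rate for $p=3$ be attained in $O(\log n)$ time per sample? And what is the rate when (1) is imposed only for $i=j$?

## References

[1] N. D. Vanli, M. O. Sayin, and S. S. Kozat, "Predicting nearly as well as the optimal twice differentiable regressor," arXiv:1401.6413, 2014.

[2] A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann, "Continuous DR-submodular maximization: Structure and algorithms," arXiv:1711.02515, 2017.

[3] M. Shaked and J. G. Shanthikumar, "Parametric stochastic convexity and concavity of stochastic processes," *Ann. Inst. Statist. Math.*, vol. 42, 1990.

[4] M. Marinacci and L. Montrucchio, "Ultramodular functions," *Math. Oper. Res.*, vol. 30, 2005.

[5] A. Rakhlin and K. Sridharan, "Online nonparametric regression," arXiv:1402.2594, 2014.

[6] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," arXiv:1502.07697, 2015.

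[7] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," arXiv:2410.03363, 2024.

[8] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax adaptive online nonparametric regression over Besov spaces," arXiv:2505.19741, 2025.

[9] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[10] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[11] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Proc. NIPS*, 2016.

[12] J. J. Ryu, A. Bhatt, and Y.-H. Kim, "Parameter-free online linear optimization with side information via universal coin betting," arXiv:2202.02406, 2022.

[13] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

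[14] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, "Isotonic regression in general dimensions," arXiv:1708.09468, 2017.

[15] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[16] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[17] J. Kuelbs, "Kolmogorov's law of the iterated logarithm for Banach space valued random variables," *Illinois J. Math.*, vol. 21, 1977.
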